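\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{mydef}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Tight Limits on Improving the Whittle Index Policy by Lookahead in Large Multichannel Systems with Uniform Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how far the Whittle index policy of Kriouile, Larra\~naga and Assaad can be improved by a scheduler that sees the next $L$ slots of arrivals. We work in their model, where a user of rate $R$ receives a uniform number of packets in $\{0,\ldots,R-1\}$ per slot, and we let the number of users grow. For all rates, weights and loads below capacity, the limiting cost of the index policy is at most $5/4$ times that of any scheduler, even one that knows the whole future. An example attains $5/4$ with one slot of lookahead. We then let the spare capacity $\eps$ per user tend to zero, with rates much larger than $\eps^{-1/2}$ and comparable holding costs per batch. The best possible saving is of order $L\eps$ for $L\le\eps^{-1/2}$, and we find its constant for $L=o(\eps^{-1/2})$. For larger $L$, it is of order $\sqrt\eps\,\log^{3/4}(2+\min(L,1/\eps)\sqrt\eps)$. The exponent $3/4$ comes from a reduction to up-right matching of random points in the plane.
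\end{abstract}

\section{Introduction}

Sharing a limited number of channels among many queues, with little delay, is a basic task of a network scheduler. Kriouile, Larra\~naga and Assaad \cite{kla} studied it in a slotted system where a scheduled user sends a batch of at most $R$ packets and arrivals are uniform on $\{0,\ldots,R-1\}$. They computed Whittle's index for every queue length. In their simulations, the cost of the resulting policy (WI) approaches the Lagrangian lower bound as the number of users grows. That bound applies to every scheduler that sees only the past. In a large system, a real improvement must therefore use knowledge of future traffic, such as packets announced in advance by an application. In this paper, we ask how large such an improvement can be, and we give two answers.

First, no scheduler can go below $4/5$ of the Lagrangian bound, whatever it knows about the future. This holds for all rates, weights and numbers of users, at every load below capacity. The constant is sharp: with $R=2$ and three users per channel, one slot of lookahead reaches it in the many-user limit (Theorem~\ref{thm:ratio}).

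Second, we find the order of the best saving for every length of lookahead in large systems near capacity, when the rates are large and the classes have comparable costs per batch (Theorem~\ref{thm:law}). For instance, take one class with two users per channel and let $R$ grow. Each slot of lookahead is then worth half a packet per user, as long as $L=o(\sqrt R)$. Knowing the whole future is worth $\Theta(\sqrt R\log^{3/4}R)$ packets per user.

Both results use a special feature of the model in \cite{kla}. Modulo $R$, the cumulative arrivals at successive slots are independent and uniform, and a scheduler can shift these residues only by wasting capacity on incomplete batches. Scheduling one user thus amounts to drawing a nondecreasing curve through a random set of points.

\subsection{Related Work}

Whittle \cite{whittle} introduced the index and the relaxation behind it. Asymptotic optimality under a global attractor condition is proved in \cite{ww,verloop}, and finer optimality gaps for weakly coupled systems are studied in \cite{hong26}. The closest work to \cite{kla} is \cite{kal}, which studies the asymptotic optimality of WI with finite buffers. In all these works the benchmark is causal, so they do not bound the schedulers considered here.

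Comparisons with a clairvoyant go back to the prophet inequality of Krengel and Sucheston \cite{ks}. Spencer, Sudan and Xu \cite{ssx} showed that, in admission control, a lookahead window can reduce the heavy-traffic delay by an unbounded factor. We adopt their notion of a window, and we find a very different answer for our model. Lookahead for a batching processor is studied in \cite{christou}.

Several of our tools are borrowed. The independence of residues is the starting point of the theory of carries \cite{bdf}. Making real arms follow independent virtual arms is the idea of \cite{hong23}. The order $\sqrt n\log^{3/4}n$ for up-right matching is due to Leighton and Shor \cite{ls}, Shor \cite{shor}, and Rhee and Talagrand \cite{rt}, and Shor applied it to bin packing. We use it as a black box. To our knowledge, the constant $5/4$, the link between this scheduling problem and up-right matching, and the dependence on $L$ are new.

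Section~\ref{sec:model} states the model. Section~\ref{sec:relax} reduces the problem to a single user. Section~\ref{sec:main} contains the two theorems, Section~\ref{sec:ex} illustrates them, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{System Model}\label{sec:model}

\subsection{System model description}

There are $N$ users with infinite buffers and $M=\alpha N<N$ channels. Class $k\in\{1,\ldots,K\}$ has $\gamma_kN$ users, integer rate $R_k\ge2$ and weight $a_k>0$. We measure a class-$k$ queue in batches of $R_k$ packets, so that one batch costs $c_k=a_kR_k$ per slot. We drop the user or class index when it is clear.

The arrivals $A_i(t)$ are independent and uniform on $\{0,1/R_k,\ldots,1-1/R_k\}$, with mean $\rho_k=(R_k-1)/(2R_k)$. Let $s_i(t)\in\{0,1\}$ be the scheduling decision. The queue contents before and after service are
\[
x_i(t)=y_i(t-1)+A_i(t),\qquad y_i(t)=(x_i(t)-s_i(t))^+,
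\]
with $y_i(0)=0$. Throughout, the spare capacity
\[
\eps=\alpha-\sum_k\gamma_k\rho_k
\]
is positive. Limits in $N$ keep the other parameters fixed, with $\alpha N$ and $\gamma_kN$ integers. We write $\{x\}$ for the fractional part of $x$.

\subsection{Problem formulation}

A policy has \emph{lookahead} $L\in\{0,1,\ldots,\infty\}$ if its decisions at time $t$ depend only on the arrivals up to time $t+L$ and on independent randomness. Over such policies, let
\begin{align*}
C^{L,N}=\ &\inf\ \limsup_{T\to\infty}\frac1{NT}\,\E\sum_{t=1}^T\sum_{k}\ \sum_{i\text{ in class }k}c_kx_i(t)\\
&\text{s.t. }\sum_i s_i(t)\le M\quad\text{for all }t.
\end{align*}
The problem of \cite{kla} is the case $L=0$.

The policy WI uses the limiting order of the discounted indices of \cite{kla}. Queues with a full batch ($x\ge1$) come first, by decreasing $c_k$. A queue with $n<R_k$ packets has index $c_kn/(R_k-n)$. We break ties by a fixed order of the users, and denote the cost per user by $C^{WI,N}$.

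\section{Relaxed Problem with Lookahead}\label{sec:relax}

\subsection{Problem decomposition}

Consider one user and let $S(t)=A(1)+\cdots+A(t)$. The capacity wasted in slot $t$ is $(s(t)-x(t))^+$. The queue equals $S(t)$ plus the total waste minus an integer, which motivates the following definition.

\begin{mydef}
A \emph{plan} is a sequence $w(t)$ of nonnegative multiples of $1/R$. We put $Z(t)=\sum_{u\le t}w(u)$, with $Z(t)=0$ for $t\le0$, and
\[
U(t)=\{S(t)+Z(t-1)\},\qquad r(t)=\{S(t)+Z(t)\}.
\]
The plan \emph{flushes} at $t$ if $U(t)>0$ and $w(t)=1-U(t)$. It is a \emph{flush plan} if $w(t)=0$ in all other slots. For $\lambda\ge0$, let
\[
m_L(\lambda)=\liminf_{T\to\infty}\frac1T\inf\E\sum_{t=1}^T\big(r(t)+\lambda w(t)\big),
\]
where the infimum is over plans with lookahead $L$.
\end{mydef}

The function $m_L$ is nonnegative, nondecreasing and concave.

\begin{Lemma}\label{lem:flush}
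Every plan can be replaced by a flush plan with the same lookahead, without increasing any $r(t)$ or $Z(t)$.
\end{Lemma}
\begin{proof}
Let $Z'(t)=\max_{u\le t}(Z(u)-r(u))^+$. Then $Z-r\le Z'\le Z$, so the new residue $r'$ is at most $r$. Moreover $r'(t)=0$ whenever $Z'$ increases at $t$. It remains to reduce the increments of $Z'$ modulo $1$.
\end{proof}

Plans give lower bounds. For upper bounds, we need plans that use at most one channel per slot. Suppose that a block of $B$ slots starts with content $y_0<1$. Its \emph{depths}
\[
d(t)=1-\{y_0+A(1)+\cdots+A(t)\},\qquad 1\le t\le B,
\]
are independent and uniform on $\{1/R,\ldots,1\}$, whatever $y_0$ is. Counting waste from the start of the block, we have $r(t)=\{Z(t)-d(t)\}$.

\begin{mydef}
A \emph{block rule} with lookahead $L$ serves every full batch, and decides whether to flush at $t$ from $d(1),\ldots,d(\min(t+L,B))$. When applied in consecutive blocks from an empty queue, it must never flush in a slot that has a full batch. Let $\bar r$ and $\bar w$ be its mean residue and waste per slot. We define $\bar m_L(\lambda)$ as the infimum of $\bar r+\lambda\bar w$ over these rules.
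\end{mydef}

Under a block rule the content after service is $r(t)$, and slot $t$ has a full batch exactly when $U(t)<r(t-1)$.

Given one function $m^k$ per class, let
\[
\mathcal C[m]=\sup_{W\ge0}\Big[\sum_k\gamma_kc_k\big(\rho_k+m^k(W/c_k)\big)-W\eps\Big].
\]

\begin{proposition}\label{prop:dec}
For every $L$ and $N$, we have $C^{L,N}\ge\mathcal C[m_L]$. Moreover, $\limsup_NC^{L,N}\le\mathcal C[\bar m_L]$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:dec}.
\end{proof}

\subsection{Threshold policy}

When $L=0$, the variable $U(t)$ is uniform and independent of the past under any plan. It is therefore best to flush when $U\ge\lambda(1-U)$. This threshold rule is a block rule with $B=1$, because a full batch forces $U(t)<r(t-1)$, which is below the threshold. Writing $d=1-U$, we get
\begin{equation}\label{eq:m0}
\begin{aligned}
m_0(\lambda)=\bar m_0(\lambda)&=\E\min\big(U,\lambda(1-U)\big)\\
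&=\rho-\E\big(1-(\lambda+1)d\big)^+.
\end{aligned}
\end{equation}
The breakpoints $\lambda=n/(R-n)$ are the finite indices of \cite{kla,kal}, divided by $c$. The number $C^{RP}=\mathcal C[m_0]$ is the Lagrangian bound per user.

\begin{proposition}\label{prop:wi}
$\lim_NC^{WI,N}=C^{RP}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:wi}.
\end{proof}

This is the convergence observed in \cite{kla}. We include it only to identify our baseline with the cost of WI.

\section{How Far Whittle's Policy Can Be Improved}\label{sec:main}

\subsection{The worst case over all parameters}

The next inequality compares the clairvoyant and causal problems of one user. Note that the two sides use different prices.

\begin{proposition}\label{prop:key}
For every $R\ge2$ and $\lambda\ge0$,
\[
\rho+m_\infty(4\lambda/5)\ge\tfrac45\big(\rho+m_0(\lambda)\big).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:key}.
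\end{proof}

\begin{thm}\label{thm:ratio}
For all class parameters, all $\eps>0$ and all $N$, we have $C^{\infty,N}\ge\frac45C^{RP}$. Consequently,
\[
\limsup_{N\to\infty}\frac{C^{WI,N}}{C^{\infty,N}}\le\frac54 .
\]
For $K=1$, $R=2$ and $\alpha=1/3$, the ratio $C^{WI,N}/C^{L,N}$ tends to $5/4$ for every $1\le L\le\infty$.
\end{thm}
\begin{proof}
In $\mathcal C[m_\infty]$, use the price $4W/5$ and apply Proposition~\ref{prop:key} to each class. Taking the supremum over $W$ gives $\mathcal C[m_\infty]\ge\frac45\mathcal C[m_0]$. Propositions~\ref{prop:dec} and~\ref{prop:wi} give the two inequalities.

In the example, $\rho=1/4$, $\eps=1/12$ and $m_0(\lambda)=\min(1,\lambda)/4$. Hence $C^{RP}=5c/12$. Consider the rule that holds a lone packet exactly when another packet arrives in the next slot of the same block. In a maximal run of $j$ consecutive arrivals, it holds $\lfloor j/2\rfloor$ packets for one slot each. As $B\to\infty$, packets are thus held at rate $\sum_{j\ge1}\lfloor j/2\rfloor2^{-j-2}=1/6$, and flushed at rate $1/2-2/6=1/6$. Each hold leaves half a batch and each flush wastes half a batch. So $\bar m_1(\lambda)\le(1+\lambda)/12$, and $\mathcal C[\bar m_1]\le c/3=\frac45C^{RP}$.
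\end{proof}

\subsection{The value of each slot of lookahead near capacity}

Near capacity the price $\lambda$ is large, and the threshold rule flushes about once every $\lambda$ slots. The two cases below correspond to windows that are shorter or longer than this time. All implied constants in the two propositions are absolute.

\begin{proposition}\label{prop:short}
There is $\delta>0$ such that, for $1\le L\le\delta\lambda$ and $\lambda\le\delta R$,
\begin{align*}
m_0(\lambda)-m_L(\lambda)&\le\frac{L}{2\lambda^2}\Big(1+O\Big(\frac L\lambda+\frac\lambda R\Big)\Big),\\
m_0(\lambda)-\bar m_L(\lambda)&\ge\frac{L}{2\lambda^2}\Big(1-O\Big(\frac L\lambda+\frac\lambda R\Big)\Big).
\end{align*}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:short}.
\end{proof}

Let $C^F=2\sum_k\gamma_kc_k\rho_k$ be the cost of the rule that never flushes, and let
\[
\ell_L=\log^{3/4}\big(2+\min(L,1/\eps)\sqrt\eps\big).
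\]

\begin{proposition}\label{prop:long}
1) For all parameters, all $L$ and all $N$,
\[
C^F-C^{L,N}\le O(\sqrt\eps\,\ell_L)\max_kc_k .
\]
2) There is $\delta>0$ such that, if $\eps\le\delta$ and $\eps R_k^2\ge1$ for all $k$, then for all $L$,
\[
C^F-\limsup_NC^{L,N}\ge\sqrt\eps\,\big(\delta\ell_L-O(1)\big)\sum_k\gamma_kc_k .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:long}.
\end{proof}

Let $\Gamma_L$ be either the lower or the upper limit of $C^{WI,N}-C^{L,N}$ as $N\to\infty$. The next theorem holds for both. Put $\bar c=\sum_k\gamma_kc_k^3/\sum_k\gamma_kc_k^2$.

\begin{thm}\label{thm:law}
Fix the proportions $\gamma_k$ and a constant $\kappa$. Consider systems with $\max_kc_k\le\kappa\min_kc_k$, $\eps\to0$ and $\eps\min_kR_k^2\to\infty$. The lookahead $1\le L\le\infty$ may vary with $\eps$.

1) If $L\sqrt\eps\to0$, then $\Gamma_L=(1+o(1))\,\bar c\,L\eps$.

2) With constants depending only on $\kappa$ and the $\gamma_k$,
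\[
\Gamma_L=\begin{cases}\Theta(\bar c\,L\eps),&L\le\eps^{-1/2},\\[2pt]
\Theta(\bar c\,\sqrt\eps\,\ell_L),&L\ge\eps^{-1/2}.\end{cases}
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:law}.
\end{proof}

\section{Examples}\label{sec:ex}

We take one class with $a=1$ and let $N\to\infty$, so that costs are in packets per user. In the extremal system of Theorem~\ref{thm:ratio}, WI holds $5/6$ of a packet. One slot of lookahead lowers this to $2/3$, and further lookahead brings nothing.

The simulations of \cite{kla} use $M=N/2$. For one class, this gives $\eps=1/(2R)$ and $\bar c=R$, so Theorem~\ref{thm:law} applies as $R\to\infty$. The best savings over WI are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c}
Lookahead & Packets saved per user\\ \hline
$1\le L=o(\sqrt R)$ & $(1+o(1))L/2$\\
$\sqrt R\le L\le R$ & $\Theta\big(\sqrt R\log^{3/4}(2+L/\sqrt R)\big)$\\
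$R\le L\le\infty$ & $\Theta\big(\sqrt R\log^{3/4}R\big)$
\end{tabular}
\end{center}
A window of $R^{1/2+\eta}$ slots, for fixed $\eta>0$, thus obtains a constant fraction of the clairvoyant saving. A window of $R^{1/2+o(1)}$ slots obtains a vanishing fraction.

\section{Conclusion}\label{sec:concl}

We measured the room left for improvement by the policy of \cite{kla} in the many-user limit. Knowledge of future arrivals lowers its cost by at most $20\%$, and this can be attained. Near capacity, with large rates and comparable costs per batch, we found the order of the saving for every window length. The proofs depend on the uniform arrival law. Theorem~\ref{thm:law} does not cover the range $\eps=O(R^{-2})$, where Theorem~\ref{thm:ratio} and the first part of Proposition~\ref{prop:long} still bound the saving from above.

\appendices

\section{Proof of Proposition~\ref{prop:dec}}\label{app:dec}

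\emph{1) Lower bound.} Take a policy of finite cost. For each user, $w_i=(s_i-x_i)^+$ is a plan with lookahead $L$, since the other users' arrivals count as independent randomness. We have
\[
y_i(t)=S_i(t)+Z_i(t)-\sum_{u\le t}s_i(u),
\]
so $y_i(t)\ge r_i(t)$. A queue grows by less than one batch per slot, hence $\sum_{t\le T}y_i(t)\ge y_i(T)^2/2$. Finite cost thus gives $\E y_i(T)=o(T)$. The channel constraint then yields
\begin{equation}\label{eq:budget}
\sum_i\E Z_i(T)\le N\eps T+o(T).
\end{equation}
Also $\E x_i(t)\ge\rho+\E r_i(t-1)$. Add $W$ times the waste to the cost, and use \eqref{eq:budget} and the definition of $m_L$. This gives the bound for each $W$.

\emph{2) Upper bound.} Fix finitely many block rules. Give each user a \emph{virtual} queue operated by one of them, with independent uniform arrivals. Its first block may be delayed by fewer than $B$ slots, during which it is served whenever nonempty. Let $\sigma_i(t)\in\{0,1\}$ indicate a virtual service.

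\begin{Lemma}\label{lem:track}
Fix $\eta>0$, and suppose that $\sum_i\E\sigma_i(t)\le(\alpha-\eta)N$ for $t>N$. Let the integers $b_i,p_i$ satisfy $p_i(0)=0$ and
\[
0\le b_i(t)\le p_i(t-1)+\sigma_i(t),\quad p_i(t)=(b_i(t)-s_i(t))^+ .
\]
Suppose that each slot serves either all users with $b_i(t)>0$, or $M$ of them. Then $P(t)=\sum_ip_i(t)$ satisfies $\limsup_t\E P(t)\to0$ as $N\to\infty$.
\end{Lemma}
\begin{proof}
Cut time into frames of $N$ slots. Call a frame good if $\sum_i\sigma_i(t)<M$ in each of its slots, and every user has $\sigma_i(t)=0$ in at least one of them. A virtual queue cannot be served in both of two consecutive slots without arrivals. Together with Hoeffding's inequality, this shows that each frame after the first is bad with probability at most $q=e^{-\Omega(N)}$. The variable $\sigma_i(t)$ depends only on the depths of the current and previous blocks. So, for large $N$, the even frames are mutually independent, and so are the odd ones.

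Consider a good frame. In a slot that serves $M$ users with $b_i>0$, the sum $P$ falls by at least one. In any other slot, $p_i(t)\le(p_i(t-1)+\sigma_i(t)-1)^+$ for every $i$. Thus $P$ never rises, and if it starts positive it falls by at least one over the frame. In a bad frame it rises by at most $N^2$. Hence
\[
P(jN)\le\big(P((j-1)N)+X_j\big)^+,
\]
where $X_j=(N^2+1)\one\{\text{frame $j$ is bad}\}-1$.

Let $\tau=1/(N^2+1)$. For large $N$ and $j\ge2$, we have $\E e^{2\tau X_j}\le e^{-\tau}$. Let $Y_n$ be a sum of $n$ consecutive such $X_j$. Cauchy--Schwarz over odd and even frames gives $\E e^{\tau Y_n}\le e^{-\tau n/2}$. Since $\Pr(Y_n>0)\le nq$, it follows that
\[
\E Y_n^+\le\sqrt{2nq}\;\tau^{-1}e^{-\tau n/4}.
\]
Now iterate the recursion. The term from the first frame is at most $\E(N^2+Y_{j-1})^+$, which vanishes as $j\to\infty$. Therefore $\limsup_t\E P(t)=O(\tau^{-5/2}\sqrt q+N^2q)$, which tends to zero.
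\end{proof}

Splitting each class among finitely many block rules gives a convex set of (cost, waste) pairs. It contains a point with waste $0<\eps$. By Lagrangian duality, there are splittings with waste strictly below $\eps$ whose cost is arbitrarily close to $\mathcal C[\bar m_L]$. Fix one, and feed the virtual queues with the true arrivals.

We have $\sigma(t)=r(t-1)+A(t)+w(t)-r(t)$. After the first block, its mean is periodic with average $\rho+\bar w$. Spread the initial delays evenly among the users of each class and rule. The hypothesis of Lemma~\ref{lem:track} then holds for some $\eta>0$ and all large $N$.

Put $b_i(t)=p_i(t-1)+\sigma_i(t)$, and serve as many users with $b_i(t)>0$ as possible, and no others. This policy has lookahead $L$. Since $r(t)\ge r(t-1)+A(t)-\sigma(t)$, induction gives $y_i\le r_i+p_i$. The lemma completes the proof.

\section{Proof of Proposition~\ref{prop:wi}}\label{app:wi}

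The lower bound follows from Proposition~\ref{prop:dec}. For the upper bound, view each pair (user $i$, length $n$), with $1\le n<R$, as a knapsack item. Its size $(R-n)/R^2$ and value $cn/R^2$ are the mean waste and saving from flushing at that length. WI orders the items by value per unit size.

Fix $0<\eta<\eps$, and take the longest initial segment of this order with total size at most $(\eps-\eta)N$. It defines thresholds $0\le\theta_i<1$ such that WI prefers every user with $x_i>\theta_i$ to every other user. The greedy segment is within one item of the fractional optimum. By linear programming duality and \eqref{eq:m0}, the cost per user of these threshold rules tends to $C^{RP}$ as $N\to\infty$ and then $\eta\to0$.

Under WI, the residues $U_i(t)=\{x_i(t)\}$ are independent and uniform over $i$ and $t$. Define
\begin{align*}
r_i(t)&=U_i(t)\one\{U_i(t)\le\theta_i\},\\
\sigma_i(t)&=\one\{U_i(t)<r_i(t-1)\}+\one\{U_i(t)>\theta_i\},\\
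b_i(t)&=\lfloor x_i(t)\rfloor+\one\{U_i(t)>\theta_i\},
\end{align*}
and $p_i=(b_i-s_i)^+$. Then $(r_i,\sigma_i)$ is a virtual queue under the threshold rule, with the independent uniform arrivals $\{U_i(t)-r_i(t-1)\}$. Also $b_i>0$ exactly when $x_i>\theta_i$, and $y_i\le r_i+p_i$.

Since $x_i(t)<r_i(t-1)+p_i(t-1)+1$, we get
\[
\lfloor x_i(t)\rfloor\le p_i(t-1)+\one\{U_i(t)<r_i(t-1)\}.
\]
Thus $b_i(t)\le p_i(t-1)+\sigma_i(t)$, and Lemma~\ref{lem:track} applies.

\section{Proof of Proposition~\ref{prop:key}}\label{app:key}

The function $m_0$ is linear between the points $n/(R-n)$, $0\le n<R$, and constant afterwards. Summing in \eqref{eq:m0} gives $m_0(n/(R-n))=n/(2R)$. Since $m_\infty$ is nonnegative, concave and nondecreasing, it suffices to prove, for $1\le n<R$, that
\begin{equation}\label{eq:target}
m_\infty(\lambda_n)\ge\frac{4n-R+1}{10R},\qquad\lambda_n=\frac{4n}{5(R-n)}.
\end{equation}

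\emph{1) $R=2$ and $R=3$.} We solve the clairvoyant problem exactly at one price. In this step, residues, arrivals and costs are counted in packets.

Let $J_t(u)$ be the least cost of a flush plan over slots $t,\ldots,T$, given the residue $u$ before the decision at $t$. Put $g_t(u)=J_t(u)-J_t(0)$, with $g_{T+1}=0$. For $A=A(t+1)$, we have $J_t(0)=J_{t+1}(A)$ and, for $1\le u<R$,
\[
g_t(u)=\min\big(u+g_{t+1}(u+A)-g_{t+1}(A),\ \lambda(R-u)\big),
\]
where arguments are taken modulo $R$. Thus $g_t$ is a Markov chain in reversed time, and it is independent of $A(t)$. The optimal cost is $J_1(A(1))=\sum_tg_t(A(t))$. Its mean per slot tends to the stationary mean of $R^{-1}\sum_ug(u)$.

For $R=2$ and $\lambda=4/5$, the value $g(1)=4/5$ moves to $4/5$ or $1/5$ with equal probability. The values $0$ and $1/5$ move to $4/5$. The stationary mean of $g(1)$ is $3/5$, so the cost is $3/10$ of a packet. Hence $m_\infty(4/5)=3/20$, which is \eqref{eq:target}.

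For $R=3$ and $\lambda=1$, the pair $(g(1),g(2))$ moves as follows.
\begin{center}
\begin{tabular}{c|ccc|c}
State & $A=0$ & $A=1$ & $A=2$ & Stationary mass\\ \hline
$(0,0)$ & $(1,1)$ & $(1,1)$ & $(1,1)$ & $1/10$\\
$(1,1)$ & $(2,1)$ & $(1,1)$ & $(0,1)$ & $3/10$\\
$(2,1)$ & $(2,1)$ & $(0,0)$ & $(0,1)$ & $3/10$\\
$(0,1)$ & $(1,1)$ & $(2,1)$ & $(0,1)$ & $3/10$
\end{tabular}
\end{center}
The cost is $3/5$ of a packet, so $m_\infty(1)=1/5$. Monotonicity gives $m_\infty(8/5)\ge1/5$. Concavity gives $m_\infty(2/5)\ge2/25>1/15$. These are the two cases of \eqref{eq:target}.

\emph{2) A first-moment bound.} For a fixed set $F\subseteq\{1,\ldots,T\}$, take $w(t)=1-U(t)$ on $F$ and $w(t)=0$ elsewhere. This plan is causal, so its $U(t)$ are independent and uniform. Give $F$ the weight
\[
\prod_{t\notin F}e^{-\beta U(t)}\prod_{t\in F}e^{-\beta\lambda(1-U(t))}\one\{U(t)>0\},\qquad\beta>0.
\]
The expected sum of the weights is $\zeta_R^T$, where
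\[
\zeta_R=\frac1R\Big[1+\sum_{j=1}^{R-1}\big(e^{-\beta j/R}+e^{-\beta\lambda j/R}\big)\Big].
\]
On each sample path, the best flush plan corresponds to some $F$, and its weight is $e^{-\beta\cdot\mathrm{cost}}$. Jensen's inequality gives $m_\infty(\lambda)\ge-\beta^{-1}\log\zeta_R$. Each row below thus proves $m_\infty(\lambda)\ge v$.
\begin{center}
\begin{tabular}{ccc|ccc}
$R$ & $\lambda$ & $\beta$ & $v$ & $\zeta_R\le$ & $e^{-\beta v}\ge$\\ \hline
4 & 0.8 & 4 & 0.125 & 0.574 & 0.606\\
4 & 2.4 & 3 & 0.225 & 0.500 & 0.509\\
5 & 1 & 4 & 0.165 & 0.514 & 0.516\\
5 & 3 & 3 & 0.255 & 0.461 & 0.465\\
5 & 7.5 & 2 & 0.300 & 0.536 & 0.548
\end{tabular}
\end{center}

\emph{3) $R=4$.} The first two rows give \eqref{eq:target} for $n=2,3$. Concavity gives $m_\infty(4/15)\ge0.125/3>1/40$, which is the case $n=1$.

\emph{4) $R\ge5$.} With $h=1/R$ and $b>0$,
\[
h\sum_{j=1}^{R-1}e^{-bjh}=(1-e^{-b})\frac h2\coth\frac{bh}2-\frac h2(1+e^{-b}).
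\]
Since $x\coth x$ is convex, $\zeta_R$ is a convex function of $h$. Hence $\zeta_R\le\max(\zeta_5,\zeta_\infty)$, where
\[
\zeta_\infty=\frac{1-e^{-\beta}}\beta+\frac{1-e^{-\beta\lambda}}{\beta\lambda}.
\]
In the last three rows, $\zeta_\infty$ is at most $0.491$, $0.428$ and $0.500$. These rows therefore hold for all $R\ge5$. Interpolating by concavity, $m_\infty(\lambda)$ is at least
\[
\min(0.165\lambda,\ 0.12+0.045\lambda,\ 0.225+0.01\lambda,\ 0.3).
\]
The right side of \eqref{eq:target} is at most $0.3$. It is also at most $\varphi(\lambda_n)$, where $\varphi(\lambda)=0.4\lambda/(\lambda+0.8)-0.08$. For $0<s\le1/2$,
\[
\max_{\lambda\ge0}\big(\varphi(\lambda)-s\lambda\big)=0.4\big(1-\sqrt{2s}\big)^2-0.08.
\]
For $s=0.165$, $0.045$ and $0.01$, this is below $0$, $0.12$ and $0.225$ respectively. So \eqref{eq:target} holds.

\section{Proof of Proposition~\ref{prop:short}}\label{app:short}

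Write $\eta=L/\lambda+\lambda/R$. By \eqref{eq:m0}, the right derivative of $m_0$ is
\begin{equation}\label{eq:der}
\E\big[d\,\one\{(\lambda+1)d<1\}\big]=\frac{1+O(1/\lambda+\lambda/R)}{2\lambda^2}.
\end{equation}
Both parts use the Lipschitz function
\[
f(u,v)=\big(2-\max(u,v)-(1-u)^+-(1-v)^+\big)^+
\]
for $u,v\ge0$. It vanishes outside $[0,2]^2$. For $u<v$, it equals $u$ if $v<1$, equals $(1+u-v)^+$ if $u<1<v$, and equals $(2-v)^+$ if $u>1$. Each of these three pieces has integral $1/6$. Hence
\begin{equation}\label{eq:int}
\iint f=1,\qquad\iint_{u>1}f=\tfrac12 .
\end{equation}

\emph{1) Bound for every plan.} By Lemma~\ref{lem:flush}, it suffices to consider flush plans. Put
\begin{align*}
d(t)&=1-\{S(t)+Z(t-L-1)\},\\
D(t)&=Z(t)-Z(t-L-1).
\end{align*}
Thus $D(t)$ is the waste in the window $[t-L,t]$. The variable $Z(t-L-1)$ uses only arrivals before $t$, so the $d(t)$ are independent and uniform. We have
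\[
r(t)=1-d(t)+D(t)-\lfloor1-d(t)+D(t)\rfloor
\]
and $\sum_{t\le T}D(t)\ge(L+1)Z(T)-L^2$. With $\nu=\lambda+L+1$, the expected cost is therefore at least $\rho T-L^2-\E H$, where
\[
H=\max_w\Big[\sum_{t\le T}\lfloor1-d(t)+D(t)\rfloor-\nu\sum_{t\le T}w(t)\Big].
\]
Here the $d(t)$ are held fixed, and $w$ ranges over all sequences of nonnegative multiples of $1/R$. The maximum exists because the bracket is at most $T-\lambda\sum_tw(t)$.

At a maximizer, every $D(t)<1$. Indeed, deleting the waste of a window with total $D\ge1$ saves $\nu D$. It lowers at most $2L+1$ floors, each by at most $2D$, and $\nu>4L+2$ for small $\delta$. So the floors are the indicators of $d(t)\le D(t)$.

Split the slots with $d(t)\le D(t)$ into maximal clusters in which consecutive members are at most $L$ apart. Windows of different clusters are disjoint. If $w_I$ is the total waste in the windows of cluster $I$, then $H\le\sum_I(|I|-\nu w_I)$. Put $u_t=\nu d(t)$. A singleton contributes at most $(1-u_t)^+$. A pair contributes at most
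\[
2-\max(u_t,u_{t'})\le(1-u_t)^++(1-u_{t'})^++f(u_t,u_{t'}).
\]
There are at most $LT$ possible pairs. By \eqref{eq:int} and a Riemann sum, $\E f(u_t,u_{t'})=(1+O(\eta))/\lambda^2$.

For larger clusters, cut time into cells of $L+1$ slots. A cluster of size $n$ occupies consecutive cells, with counts $n_1,n_2,\ldots\ge1$. Let $d_j^*$ be its largest depth in the $j$th of these cells. Windows from cells two apart are disjoint, so $2w_I\ge\sum_jd_j^*$. A positive contribution thus requires $\frac\nu2\sum_jd_j^*<n$. For a fixed set of slots, $\Pr(d_j^*\le x)\le x^{n_j}$. Markov's inequality bounds the probability of this requirement by
\[
e^n\prod_j\E e^{-\nu d_j^*/2}\le e^n\prod_jn_j!\,(2/\nu)^{n_j}.
\]
Given the first cell, there are $2^{n-1}$ choices of counts, and at most $\prod_j(L+1)^{n_j}/n_j!$ sets for each. So the clusters of size at least three contribute, in expectation, at most
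\[
\Big\lceil\frac T{L+1}\Big\rceil\sum_{n\ge3}n\Big(\frac{4e(L+1)}\nu\Big)^n=O\Big(\frac{TL^2}{\lambda^3}\Big).
\]
Since $\rho-\E(1-u_t)^+=m_0(\lambda+L)$, we conclude that
\[
m_L(\lambda)\ge m_0(\lambda+L)-(1+O(\eta))L/\lambda^2 .
\]
Integrating \eqref{eq:der} from $\lambda$ to $\lambda+L$ gives the first inequality.

\emph{2) A matching rule.} Let $\mu=\lambda+1$ and $u(t)=\mu(1-U(t))$. The rule flushes whenever $u(t)\le1$, as the threshold rule does. It may add a flush at certain slots, called triggers.

A slot is \emph{free} if it is not among the $L$ slots after a trigger. A \emph{trigger} is a free slot $2\le t\le B-L$ that has no full batch and satisfies $1<u(t)<2$. At a trigger, the rule reads the next $L$ arrivals. It computes the amount $X$ by which flushing now would lower $\sum(r+\lambda w)$ over $[t,t+L]$, with the threshold rule used in the $L$ later slots. It flushes if $X>0$. The residue always stays below $1-1/\mu$, so no flush meets a full batch.

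The arrival in a free slot has not been read before that slot, and the $L$ arrivals after a trigger have not been read before the trigger. Hence the expected cost of a block is
\[
Bm_0(\lambda)-\E\sum_{\text{triggers}}X^+ .
\]
Call a slot $2\le t\le B-L$ \emph{ready} if $t-1$ is free and $u(t-1)\ge2$. A free slot has $u<2$ with probability at most $2/\mu$. So the expected number of ready slots is $B(1-O(\eta))-O(L)$. A ready slot with $1<u(t)<2$ is a trigger, because $r(t-1)\le1-2/\mu<U(t)$.

At a ready slot, let $u=u(t)$ and, for $1\le j\le L$,
\[
v_j=\mu\big(1-\{U(t)+A(t+1)+\cdots+A(t+j)\}\big).
\]
These $L+1$ variables are independent and uniform on $\frac\mu R\{1,\ldots,R\}$. Suppose that $1<u<2$, that one $v_j$ equals some $v<2$, and that all the others exceed $3$. Up to $O(1/\mu)$, the slots $t$ and $t+j$ cost $1$ and $\min(v,1)$ without the added flush. With it, they cost $u$ and $(v-u)^+$. In both cases the total waste is below $2/\mu$. The other slots have no flush, and their residues differ by at most $2/\mu$ between the two cases. Therefore
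\[
X=1+\min(v,1)-\max(u,v)+O(\eta),
\]
and $X^+\ge f(u,v)-O(\eta)$. Sum over the $L$ disjoint choices of $j$ and use \eqref{eq:int}. The expected saving per ready slot is at least
\[
L(1-3/\mu)^{L-1}\,\frac{1-O(\eta)}{2\mu^2}.
\]
Letting $B\to\infty$ gives the second inequality.

\section{Proof of Proposition~\ref{prop:long}}\label{app:long}

Put $\psi(n)=\sqrt n\log^{3/4}(2+n)$. We use two known results.

(a) Take $n\ge1$ independent uniform points in $[0,1]^2$. Let $\Delta_n$ be the supremum, over nondecreasing $g:[0,1]\to[0,1]$, of the number of points under $g$ minus $n\int g$. Then $\E\Delta_n=\Theta(\psi(n))$ \cite{ls,shor,rt}. This is the discrepancy form of the up-right matching theorem: by Hall's theorem and symmetrization, the expected number of unmatched points of one of two such samples lies between $\E\Delta_n$ and $2\E\Delta_n$. Rotating the square by half a turn shows that the supremum with the opposite sign has the same law.

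(b) If $\xi_t$ are independent centered random vectors of norm at most $1$, the $L^4$ norm of $\|\sum_t\xi_t\|$ is $O(1+\E\|\sum_t\xi_t\|)$. This is the Hoffmann-J{\o}rgensen inequality \cite[Ch.~6]{lt}.

Given independent uniform depths $d(1),\ldots,d(B)$, subtract from each an independent uniform variable on $[0,1/R)$. The results $V_t$ are independent and uniform on $(0,1]$. Let
\[
\chi_t(z)=\lfloor z-V_t\rfloor+1-z .
\]
This function is $1$-periodic, and equals $\one\{V_t\le z\}-z$ on $[0,1]$. If $z$ is a multiple of $1/R$, then
\begin{equation}\label{eq:chi}
\{z-d(t)\}=1-d(t)-\chi_t(z).
\end{equation}
Since $\E(1-d(t))=\rho$, the saving of a plan is a sum of terms $\chi_t$. Define
\[
G(B,h)=\sup_{0\le z_1\le\cdots\le z_B\le h}\Big|\sum_{t=1}^B\chi_t(z_t)\Big|,
\]
and let $G^+(B,h)$ be the supremum without the absolute value.

\begin{Lemma}\label{lem:G}
Let $n=Bh\ge1$.

i) If $h\le1$, then $\E G^+(B,h)\ge\Omega(\psi(n))-O(\sqrt n)$.

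ii) $\|G(B,h)\|_4=O(\psi(n))$.

iii) For any random $H\ge0$, even one that depends on the $V_t$, we have $\E G(B,H)\le O(\psi(n))(1+\E H/h)$.
\end{Lemma}
\begin{proof}
Let first $h\le1$. Let $\tau_1<\cdots<\tau_B$ be the order statistics of an independent uniform sample on $[0,1]$. The points $(\tau_t,V_t)$ form a uniform sample in the square, and $n'\sim\mathrm{Bin}(B,h)$ of them have height at most $h$. Write $z_t=hg(\tau_t)$, with $g$ as in (a). Then
\begin{align*}
\sum_t\chi_t(z_t)={}&\Big[\#\{t:V_t\le hg(\tau_t)\}-n'\!\int g\Big]\\
&+(n'-n)\!\int g+h\Big[B\!\int g-\sum_tg(\tau_t)\Big].
\end{align*}
The second term is at most $|n'-n|$ in absolute value. As $g$ is monotone, the third is at most $hB$ times the Kolmogorov--Smirnov distance of the $\tau_t$ from the uniform law. Both bounds have mean $O(\sqrt n)$. Given $n'$, result (a) applies to the first term, and $\E\psi(n')=\Theta(\psi(n))$. This proves i) and $\E G=O(\psi(n))$. Result (b) then gives ii) for $h\le1$.

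For $h\ge B$, ii) follows from $G\le B\le\sqrt n$. For $1<h<B$, cut the slots into $j=\lceil h\rceil$ nonempty intervals of length at most $2B/j$. Let $G_i$ be the variable $G$ of the $i$th interval, at height $1$. Cutting again wherever $\lfloor z_t\rfloor$ changes leaves at most $2j$ pieces. On each piece $\{z_t\}$ is nondecreasing. We can extend it to its interval by $0$ on the left and $1$ on the right, since $\chi_t(0)=\chi_t(1)=0$. Thus $G\le2j\max_iG_i$. Changing one $V_t$ changes $G_i$ by at most one. The bounded differences inequality and a union bound give
\[
\big\|\max_iG_i\big\|_4=O\Big(\psi(2B/j)+\sqrt{(B/j)\log(2j)}\Big),
\]
which proves ii).

For iii), let $Y=\sum_{j\ge0}2^{-3j/4}G(B,2^jh)$. By ii), $\|Y\|_4=O(\psi(n))$. The least $j\ge0$ with $H\le2^jh$ satisfies $2^j\le1+2H/h$. Hence $G(B,H)\le(1+2H/h)^{3/4}Y$, and H\"older's inequality concludes.
\end{proof}

\emph{1) Bound for every policy.} Consider the plan of one user, and cut time into blocks $(t_0,t_0+B]$. We choose $B$ and a reference level $Z_0$ for each block as follows.
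\begin{itemize}
\item If $L\le1/\eps$, take $B=L+\lceil\eps^{-1/2}\rceil$ and $Z_0=Z(t_0-L)$, which uses only arrivals up to $t_0$.
\item If $L>1/\eps$, take $B=\lceil1/\eps\rceil$ and $Z_0=\lfloor Z(t_0)\rfloor$, which is an integer.
\end{itemize}
In both cases, the depths $d(t)=1-\{S(t)+Z_0\}$ within the block are independent and uniform. Put $H=Z(t_0+B)-Z_0$. By \eqref{eq:chi}, the sum of $\rho-r(t)$ over the block has mean at most $\E G(B,H)$.

If $B$ divides $T$, the values of $H$ over the blocks add up to at most $\eps T+2Z(T)$. Apply Lemma~\ref{lem:G} iii) with $h=\eps B$, and note that $\psi(\eps B^2)/B=O(\sqrt\eps\,\ell_L)$. We obtain
\[
\frac1T\E\sum_{t\le T}(\rho-r(t))\le O(\sqrt\eps\,\ell_L)\Big(1+\frac{\E Z(T)}{\eps T}\Big).
\]
Multiply by the user's $c_k$, sum over the users, and use \eqref{eq:budget}. This proves the first part.

\emph{2) A matching rule.} Let $B=\min(L,\lfloor\eps^{-3/5}\rfloor)$, $h=\eps B$ and $n=\eps B^2$. Then $h<1$ and $\log^{3/4}(2+n)=\Theta(\ell_L)$. If $n<4$, the rule that never flushes proves the claim. So assume that $n\ge4$. Then $1/R\le\sqrt\eps\le h/2$.

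Let $\mathcal E$ be the event that $d(1)>h$ and that no two consecutive depths of the block are both at most $h$. Then
\[
\Pr(\mathcal E^c)\le h+Bh^2\le2\eps^{1/5}.
\]
The rule sees the whole block. Outside $\mathcal E$, it never flushes. On $\mathcal E$, it chooses nondecreasing multiples $z_t\in[0,h]$ of $1/R$ that minimize $\sum_t\{z_t-d(t)\}$. It converts them into a flush plan $Z'$ as in Lemma~\ref{lem:flush}.

A flush at $t$ means that $Z'(t-1)<Z'(t)=d(t)\le h$. On $\mathcal E$, this forces $t\ge2$ and $d(t-1)>h$. Hence
\begin{align*}
r(t-1)&=1-d(t-1)+Z'(t-1)\\
&<1-d(t)+Z'(t-1)=U(t).
\end{align*}
So no flush meets a full batch, and we have a block rule with $\bar w\le\eps$.

Round any curve with values in $[0,h/2]$ up to multiples of $1/R$. It stays in $[0,h]$, and its sum $\sum_t\chi_t(z_t)$ falls by at most $B/R\le\sqrt n$. By \eqref{eq:chi}, Cauchy--Schwarz and Lemma~\ref{lem:G},
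\begin{align*}
B(\rho-\bar r)&\ge\E G^+(B,h/2)-\sqrt n-\E\big[G(B,h)\one_{\mathcal E^c}\big]\\
&\ge\Omega(\psi(n))-O(\sqrt n)-O(\eps^{1/10}\psi(n)).
\end{align*}
For small $\eps$, this gives $\rho-\bar r\ge\sqrt\eps\,(\Omega(\ell_L)-O(1))$. Use this rule in every class and apply Proposition~\ref{prop:dec}.

\section{Proof of Theorem~\ref{thm:law}}\label{app:law}

Scale the weights so that $\bar c=1$. Then $1/\kappa\le c_k\le\kappa$ for all $k$.

\emph{1)} Let $F(W)$ be the concave function whose maximum is $\mathcal C[m_0]$, and let $W_0^2=\sum_k\gamma_kc_k^2/(2\eps)$. For $W\in[W_0/2,2W_0]$, the prices $\lambda=W/c_k$ are of order $\eps^{-1/2}$. Hence $L/\lambda+\lambda/R_k\to0$. By \eqref{eq:der}, uniformly on this interval, the right derivative of $F$ is
\[
\eps\big((W_0/W)^2-1+o(1)\big).
\]
So $F$ is maximized at $(1+o(1))W_0$. For each fixed $0<\eta<1/2$, it is below its maximum by $\Omega_\eta(\sqrt\eps)$ whenever $|W/W_0-1|>\eta$. Note also that
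\[
\sum_k\gamma_kc_k\frac{L}{2(W/c_k)^2}=L\eps\,(W_0/W)^2 .
\]
Evaluate $\mathcal C[m_L]$ at the maximizer of $F$. Proposition~\ref{prop:short} gives $\mathcal C[m_L]\ge C^{RP}-(1+o(1))L\eps$.

Conversely, replacing $m_0$ by $\bar m_L$ never raises $F$. For $|W/W_0-1|\le\eta$, it lowers $F$ by at least $(1-o(1))(1+\eta)^{-2}L\eps$. Elsewhere $F$ is already further below its maximum, since $L\eps=o(\sqrt\eps)$. As $\eta$ is arbitrary, $\mathcal C[\bar m_L]\le C^{RP}-(1-o(1))L\eps$. Propositions~\ref{prop:dec} and~\ref{prop:wi} give the first part.

\emph{2)} The first part holds along every admissible sequence of systems. So there is $\delta>0$ such that $L\eps/2\le\Gamma_L\le2L\eps$ whenever $L\sqrt\eps\le\delta$ and $\eps\min_kR_k^2\ge1/\delta$. Since $\Gamma_L$ is nondecreasing in $L$, we get
\[
\Gamma_L=\Omega(\sqrt\eps)\qquad\text{for }L\ge\delta/\sqrt\eps .
\]
Next, $0\le C^F-C^{RP}=O(\sqrt\eps)$. The left inequality follows from $m_0\le\rho$, and the right one from Propositions~\ref{prop:wi} and~\ref{prop:long} with $L=0$. Proposition~\ref{prop:long} therefore gives
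\[
\sqrt\eps\,\big(\Omega(\ell_L)-O(1)\big)\le\Gamma_L\le O(\sqrt\eps\,\ell_L).
\]
Together, the last two displays give $\Gamma_L=\Theta(\sqrt\eps\,\ell_L)$ for all $L\ge\delta/\sqrt\eps$. For $\delta\le L\sqrt\eps\le1$, this is also $\Theta(L\eps)$, which completes the proof.

\end{document}
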